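# STRONG CONVERGENCE OF THE EULER MULTIPLIERS IN STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Karush–Kuhn–Tucker multipliers that the Euler scheme attaches to pure state constraints. We assume $C^{2,1}$ data, a Lipschitz extremal that starts off the boundary, a first-order independence condition, and the strengthened Legendre condition. The number of constraints and the structure of the contact sets are arbitrary. On uniform meshes, discrete extremals that converge uniformly, with an $L^1$ error of order $h$, also converge with order $h$ in $L^1$ for the multiplier density and in $W^{1,1}$ for the control. This order is sharp. On nonuniform meshes the multipliers can fail to converge although the state, control and adjoint converge uniformly. Under strict complementarity almost everywhere, we characterize the meshes for which this happens. The proofs rest on a Kato inequality for systems without a maximum principle.

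## 1. Introduction

A solver applied to a discretized state constrained control problem returns one multiplier for each constraint and each mesh point. These numbers are routinely plotted as an approximation to the density of the continuous multiplier. The error analysis of Dontchev and Hager [7] concerns their partial sums. Recovering the multipliers from the sums costs a factor $1/h$, so an $O(h)$ estimate for the sums gives only boundedness and weak convergence.

We ask whether the multipliers themselves converge strongly. We work with $C^{2,1}$ data and a Lipschitz extremal satisfying independence and Legendre conditions, and we consider discrete extremals that converge uniformly to it. The answer depends on the mesh.

On a uniform mesh the multipliers converge. For the solutions constructed in [7] under a coercivity condition, when the multiplier has no atom at the final time, the error in the density and in the derivative of the control is $O(h^{1/\alpha})$ in $L^\alpha$ for $1\le\alpha<\infty$. Moreover, the number of mesh cells on which this error exceeds a given level is bounded independently of $h$. On a mesh with steps $h_i$, under strict complementarity almost everywhere, the multipliers converge in $L^1$ if and only if an explicit weighted sum of the $|h_i-h_{i-1}|$ over the contact sets tends to zero. Among the one-leg $\theta$-methods, the midpoint rule is exempt from this condition.

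We next recall earlier work. Hager [10] proved Lipschitz continuity of the control and the integrated multiplier for convex problems with independent active constraints. Malanowski, Büskens and Maurer [14] estimated the Euler error for regular mixed constraints, a class that excludes pure state constraints. For the latter, [7] gives order $1$ in $L^2$ and order $2/3$ in $L^\infty$. Bonnans and Festa [2] raised the $L^\infty$ order to $1$, and they allow variable steps under a strong second-order condition. Our $W^{1,1}$ estimate implies order $1$ in $L^\infty$ and controls one more derivative. Finer information on the multiplier usually requires finitely many junctions [3], and high-order methods use the arc structure as an input [15]. Multiplier estimates for Bernstein polynomial methods are discussed in [6]. We know of no strong convergence theorem for the multiplier densities of pure state constraints with arbitrary contact sets.

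Our approach is to view the constraint values as the solution of a system of obstacle problems. For a scalar obstacle problem, Kato's inequality [11] gives $L^1$ stability of the reaction, as in Brezis and Strauss [5]; bounded variation of the reaction goes back to Brezis and Kinderlehrer [4]. With several constraints, the coupling matrix is positive definite but has no sign pattern. We replace the absolute value in Kato's inequality by the support function of a set that is invariant under certain projections. Such sets come from the theory of the Skorokhod problem and of polyhedral hysteresis [8], [9], [13], and their existence is closely related to the boundedness of successive projections [1]. Thus Lemma 3.1 is not new in substance, although we include a proof. The mesh effect is a truncation error of the kind familiar from supraconvergence [12]. Here it passes directly into the multiplier.

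Section 2 states the results, and Section 3 proves the abstract inequality. Section 4 establishes regularity of the continuous multiplier, and Section 5 analyzes the residual. Sections 6 and 7 prove the theorems. Section 8 solves an example on two meshes.

## 2. The problem and its discretization

Consider the problem

$$
\text{minimize }\int_0^1\varphi(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x^0,\quad g(x(t))\le0, \tag{1}
$$

where $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and $g$ has $k$ components. Vectors are columns and $|\cdot|$ is the Euclidean norm. Index sets used as subscripts select subvectors and submatrices. The generic constant $c$, and the constants in $O(\cdot)$, do not depend on the mesh or on the parameter $\theta$ below.

With $H(x,u,p)=\varphi(x,u)+p^{\mathsf T}f(x,u)$, the first-order conditions are

$$
\begin{gathered}
\dot x=f,\quad x(0)=x^0,\qquad \nabla_uH=0,\\
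\dot p=-\nabla_xH-\nabla g(x)^{\mathsf T}\mu,\quad p(1)=\nabla g(x(1))^{\mathsf T}\lambda,\\
g(x)\le0,\quad \mu\ge0,\quad \mu^{\mathsf T}g(x)=0,\quad \lambda\ge0,\quad \lambda^{\mathsf T}g(x(1))=0.
\end{gathered}\tag{2}
$$

**Smoothness.** *System (2) has a solution in which $w^*=(x^*,u^*,p^*)$ is Lipschitz continuous, $\mu^*\in L^\infty$, and $\lambda^*\in\mathbf R^k$. The second derivatives of $\varphi$, $f$ and $g$ are Lipschitz continuous near the trajectory.*

Along $w^*$ we write

$$
A=\nabla_xf,\quad B=\nabla_uf,\quad K=\nabla g,\quad b=\nabla_xH,\quad R=\nabla_{uu}H,\quad S=\nabla_x(\nabla_uH).
$$

For $\varepsilon\ge0$, let $\mathcal A_\varepsilon(t)=\{j:g_j(x^*(t))\ge-\varepsilon\}$.

**Independence.** *The set $\mathcal A_0(0)$ is empty, and for each $t\in[0,1]$ the rows $K_j(t)B(t)$, $j\in\mathcal A_0(t)$, are linearly independent.*

**Legendre condition.** *$R(t)$ is positive definite for each $t\in[0,1]$.*

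These three assumptions are in force throughout. Two Lipschitz functions of time govern the analysis:

$$
G=KBR^{-1}B^{\mathsf T}K^{\mathsf T},\qquad \Gamma=K\big[BR^{-1}(Sf+B^{\mathsf T}b)-Af\big]. \tag{3}
$$

Let $0=t_0<\dots<t_N=1$, with $N\ge2$, be any mesh. Put

$$
h_i=t_{i+1}-t_i,\qquad h=\max_i h_i,\qquad \bar h_i=\tfrac12(h_{i-1}+h_i),\qquad d_i=h_i-h_{i-1}.
$$

For $\theta\in[0,1]$, set $\xi_i=(1-\theta)x_i+\theta x_{i+1}$ and consider

$$
\begin{gathered}
\text{minimize }\sum_{i=0}^{N-1}h_i\varphi(\xi_i,u_i)\quad\text{subject to}\\
x_{i+1}=x_i+h_if(\xi_i,u_i),\quad x_0=x^0,\quad g(x_i)\le0\quad(1\le i\le N).
\end{gathered}\tag{4}
$$

The Euler scheme is the case $\theta=0$. Write $w_i=(\xi_i,u_i,p_i)$. A *discrete extremal* is a feasible point of (4) together with multipliers satisfying

$$
\begin{aligned}
&\nabla_uH(w_i)=0\quad(0\le i<N),\qquad \lambda_i\ge0,\quad\lambda_i^{\mathsf T}g(x_i)=0\quad(1\le i\le N),\\
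&p_i-p_{i-1}=-(1-\theta)h_i\nabla_xH(w_i)-\theta h_{i-1}\nabla_xH(w_{i-1})-\nabla g(x_i)^{\mathsf T}\lambda_i\quad(1\le i<N),\\
&p_{N-1}=\theta h_{N-1}\nabla_xH(w_{N-1})+\nabla g(x_N)^{\mathsf T}\lambda_N.
\end{aligned}\tag{5}
$$

When $\lambda^*=0$, we also allow the constraint at $t_N$ to be omitted, as in [7]. In that case $\lambda_N=0$.

The discrete density $\mu^h$ equals $\lambda_i/\bar h_i$ on the cell $Q_i=[t_i-h_{i-1}/2,\,t_i+h_i/2)$ for $1\le i<N$, and it vanishes elsewhere. We wish to estimate

$$
E=\|\mu^h-\mu^*\|_{L^1}+|\lambda_N-\lambda^*|.
$$

The estimate involves the errors

$$
e_i=|w_i-w^*(t_i)|,\qquad \mathsf e_\infty=\max_i e_i,\qquad \mathsf e_1=\sum_{i=1}^{N-1}\bar h_i(e_{i-1}+e_i),
$$

and the mesh functional

$$
D_\varepsilon=|1-2\theta|\sum_{i=1}^{N-1}|h_i-h_{i-1}|\sum_{j\in\mathcal A_\varepsilon(t_i)}|\Gamma_j(t_i)|.
$$

**Theorem 2.1.** *If Smoothness, Independence and the Legendre condition hold, then $\mu^*$ has bounded variation, and there is a constant $C$ with the following property. For each $\varepsilon>0$ there exist $\rho_\varepsilon,c_\varepsilon>0$ such that every discrete extremal with $h+\mathsf e_\infty\le\rho_\varepsilon$ satisfies*

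$$
E\le CD_\varepsilon+c_\varepsilon(h+\mathsf e_1). \tag{6}
$$

The term $D_\varepsilon$ vanishes on uniform meshes, and it vanishes on every mesh when $\theta=1/2$. It is $O(h)$ when the sequence $h_i$ consists of boundedly many monotone pieces.

**Corollary 2.2.** *Under the same assumptions, consider discrete extremals on uniform meshes with $\mathsf e_\infty\to0$ and $\mathsf e_1=O(h)$ as $h\to0$. Let $w^h$ be the piecewise linear interpolant of the $w_i$ on $[0,1-h]$. For small $h$,*

$$
\sum_{i=1}^{N-1}\Big(\|\mu^h-\mu^*\|_{L^\infty(Q_i)}+\|\dot w^h-\dot w^*\|_{L^\infty(t_{i-1},t_i)}\Big)\le c. \tag{7}
$$

*Consequently,*

$$
\|\mu^h-\mu^*\|_{L^\alpha}+\|w^h-w^*\|_{W^{1,\alpha}}\le ch^{1/\alpha}\qquad(1\le\alpha<\infty). \tag{8}
$$

*In addition, $\mathsf e_\infty+|\lambda_N-\lambda^*|\le ch$, and the variations of $\mu^h$ and $\dot w^h$ are bounded independently of $h$.*

By (7), at most $c/\gamma$ cells carry an error larger than $\gamma$. In particular, inside an interval on which $\mu_j^*\ge\gamma>0$, the $j$-th discrete constraint is inactive at no more than $c/\gamma$ nodes.

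The hypotheses of the corollary hold in the setting of [7], which we now recall. Suppose that $(x^*,u^*)$ is a local solution, that $g\in C^{3,1}$, and that $\lambda^*=0$. Put $\nu^*(t)=-\int_t^1\mu^*$ and $\psi^*=p^*+K^{\mathsf T}\nu^*$. Form the Hessian in $(x,u)$ of $\varphi+\psi^{\mathsf T}f-\nu^{\mathsf T}\nabla g\,f$ along the extremal. Assume that its integrated quadratic form dominates a positive multiple of $\|u\|_{L^2}^2$ on the solutions of $\dot x=Ax+Bu$, $x(0)=0$. This is the Coercivity condition of [7], and it implies the Legendre condition.

For $\theta=0$ and fine uniform meshes, with the last constraint omitted, [7, Theorem 2.1] then provides local minimizers whose errors in $x,u,\psi,\nu$ are $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Since $p_i=\psi_i-\nabla g(x_{i+1})^{\mathsf T}\nu_{i+1}$, we have $\mathsf e_1=O(h)$ and $\mathsf e_\infty\to0$. Hence (7) and (8) hold for these minimizers.

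The mesh term in (6) cannot be removed.

**Theorem 2.3.** *Suppose, in addition to the three standing assumptions, that for each $j$ we have $\mu_j^*>0$ almost everywhere on $\{t:g_j(x^*(t))=0\}$. For any sequence of discrete extremals with $h+\mathsf e_\infty\to0$,*

$$
E\to0\quad\text{if and only if}\quad D_0\to0.
$$

Theorems 2.1 and 2.3 use no second-order sufficient condition and no bound on the ratios of neighboring steps. They concern discrete extremals near $w^*$ and do not assert that such extremals exist.

## 3. An abstract inequality

In this section $G$ is a constant symmetric $d\times d$ matrix with eigenvalues in $[\gamma_-,\gamma_+]$, where $\gamma_->0$. Its $j$-th column is $G^j$.

**Lemma 3.1.** *There is a nonempty compact set $\mathcal B\subset\mathbf R^d$, bounded in terms of $d$ and $\gamma_\pm$, with the following property. If $\zeta\in\mathcal B$, $Z\subset\{1,\dots,d\}$, and*

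$$
\zeta'\in\zeta+\operatorname{span}\{G^j:j\in Z\},\qquad |\zeta_j'|\le1\quad(j\in Z),
$$

*then $\zeta'\in\mathcal B$.*

Since $G_{ZZ}$ is invertible, the components $\zeta'_Z$ can be prescribed freely in $[-1,1]$.

*Proof.* Put $\Pi(\zeta)=\zeta^{\mathsf T}G^{-1}\zeta$ and $\Pi_J(\zeta)=\zeta_J^{\mathsf T}G_{JJ}^{-1}\zeta_J$, with $\Pi_\emptyset=0$. For $j\in J$, adding $sG^j$ to $\zeta$ increases both quantities by $2s\zeta_j+s^2G_{jj}$. Hence it leaves $\Pi-\Pi_J$ unchanged. Define $a_0=0$ and $a_{l+1}=a_l+1+(\gamma_+a_l+1)/\gamma_-$, and let

$$
\Phi(\zeta)=\max_J\big\{\Pi(\zeta)-\Pi_J(\zeta)+a_{|J|}\big\},\qquad \mathcal B=\{\Phi\le a_d\}.
$$

The set $\mathcal B$ is closed, contains $0$, and lies in $\{\Pi\le a_d\}$.

Let $J$ attain the maximum at $\zeta'$, and put $l=|J|$. Comparison with the empty set gives $\Pi_J(\zeta')\le a_l$, so $|\zeta'_J|^2\le\gamma_+a_l$. If some $j\in Z$ were outside $J$, then

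$$
\Pi_{J\cup\{j\}}(\zeta')\le(\gamma_+a_l+1)/\gamma_-<a_{l+1}-a_l,
$$

and $J\cup\{j\}$ would give a larger value than $J$. Thus $Z\subset J$, and

$$
\Phi(\zeta')=\Pi(\zeta)-\Pi_J(\zeta)+a_l\le\Phi(\zeta)\le a_d.\qquad\square
$$

**Theorem 3.2.** *There exist a constant $C$, depending only on $d$ and $\gamma_\pm$, and a $C$-Lipschitz function $\Psi:\mathbf R^d\to\mathbf R$ with the following property. Let $Y,L\in\mathbf R^d$ satisfy $Y_jL_j\le0$ for all $j$. Then, for all $Y^\pm\in\mathbf R^d$ and $\alpha_\pm\ge0$,*

$$
|L|\le\sum_\pm\alpha_\pm\big(\Psi(Y^\pm)-\Psi(Y)\big)+C\Big|\sum_\pm\alpha_\pm(Y^\pm-Y)+GL\Big|. \tag{9}
$$

*Proof.* Define

$$
\Psi(Y)=\max_{\zeta\in\mathcal B}\zeta^{\mathsf T}G^{-1}Y,
$$

and let $C>0$ bound $|G^{-1}\zeta|$ on $\mathcal B$. Adding $sG^j$ to $\zeta$ changes the objective by $sY_j$. Lemma 3.1, applied with $Z=\{j:Y_j=0\}$, therefore gives a maximizer $\zeta$ with $\zeta_j=-\operatorname{sign}L_j$ for all $j\in Z$.

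If $Y_j\ne0$, we can move this maximizer along $G^j$ to a point of $\mathcal B$ whose $j$-th component is $\operatorname{sign}Y_j$. The objective changes by $(\operatorname{sign}Y_j-\zeta_j)Y_j/G_{jj}$, which cannot be positive. Hence $\zeta_j\operatorname{sign}Y_j\ge1$. Since $Y_jL_j\le0$, we obtain $-\zeta_jL_j\ge|L_j|$ in both cases, and so $-\zeta^{\mathsf T}L\ge|L|$.

Put $U=\sum_\pm\alpha_\pm(Y^\pm-Y)$. Since $\Psi(Y^\pm)\ge\zeta^{\mathsf T}G^{-1}Y^\pm$, the first sum in (9) is at least

$$
\zeta^{\mathsf T}G^{-1}U=\zeta^{\mathsf T}G^{-1}(U+GL)-\zeta^{\mathsf T}L\ge|L|-C|U+GL|.\qquad\square
$$

## 4. Regularity of the continuous multiplier

We return to the matrix $G(t)$ of (3). Differentiating $\nabla_uH(w^*)=0$ and using (2) gives

$$
\dot w^*=X-T\mu^*, \tag{10}
$$

where

$$
X=\big(f,\,-R^{-1}(Sf-B^{\mathsf T}b),\,-b\big),\qquad T\mu=\big(0,\,-R^{-1}B^{\mathsf T}K^{\mathsf T}\mu,\,K^{\mathsf T}\mu\big).
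$$

We also need

$$
\tilde X=\big(f,\,-R^{-1}(Sf+B^{\mathsf T}b),\,b\big),\qquad q=\nabla^2g[f,f],\qquad V(w)=-\nabla g(x)f(x,u).
$$

The function $V$ is $C^{1,1}$. Along $w^*$, its derivative maps $(\delta x,\delta u,\delta p)$ to $-\nabla^2g[f,\delta x]-K(A\delta x+B\delta u)$. Therefore

$$
\nabla V\,T=G,\qquad \nabla V\,\tilde X=\Gamma-q. \tag{11}
$$

Set $F=\nabla V\,X$, a Lipschitz function of time. The slack $y^*=-g(x^*)$ satisfies $\dot y^*=V(w^*)$ and

$$
\ddot y^*=F-G\mu^*,\qquad y^*\ge0,\qquad\mu^*\ge0,\qquad y_j^*\mu_j^*=0. \tag{12}
$$

For $J=\mathcal A_0(t)\ne\emptyset$, the matrix $G_{JJ}(t)$ is positive definite. Since $\mathcal A_0(s)\subset\mathcal A_0(t)$ for $s$ near $t$, compactness shows that the eigenvalues of all these matrices lie in one interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. We fix a constant $C$ for which Theorem 3.2 applies to all of them.

Given $\varepsilon>0$, each $t\in[0,1]$ lies in a relatively open interval $\mathcal O$ on whose closure

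$$
y_j^*>0\ \ (j\notin J),\qquad y_j^*\le\varepsilon\ \ (j\in J),\qquad |G_{JJ}(\cdot)-\bar G|\le\frac1{4C}. \tag{13}
$$

Here $J=\mathcal A_0(t)$ and $\bar G=G_{JJ}(t)$. If $J\ne\emptyset$, then $t\ne0$, and we arrange that $0\notin\mathcal O$. Choose a finite cover of $[0,1]$ by such intervals. On each of them, $\Psi$ denotes the function of Theorem 3.2 for $\bar G$.

**Lemma 4.1.** *The function $\mu^*$ has bounded variation on $[0,1]$.*

*Proof.* It suffices to treat one interval $\mathcal O$ with $J\ne\emptyset$. The components of $\mu^*$ outside $J$ vanish there. For $\tau>0$, put

$$
Y(t)=y_J^*(t+\tau)-y_J^*(t),\qquad L(t)=\mu_J^*(t+\tau)-\mu_J^*(t).
$$

Whenever $t$ and $t+\tau$ lie in $\mathcal O$, relations (12) and (13) give, almost everywhere,

$$
Y_jL_j\le0,\qquad |\dot Y|\le c\tau,\qquad |\ddot Y+\bar GL|\le c\tau+\frac{|L|}{4C}.
$$

Let $[s_1,s_2+\tau]$ lie in the interior of $\mathcal O$, and let $\Delta_\sigma$ be the centered second difference quotient with a small step $\sigma$. Inequality (9), with $\alpha_\pm=\sigma^{-2}$, gives

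$$
|L|\le\Delta_\sigma\Psi(Y)+C|\Delta_\sigma Y+\bar GL|\quad\text{a.e. on }[s_1,s_2].
$$

The integral of $\Delta_\sigma\Psi(Y)$ telescopes. It is at most twice the Lipschitz constant of $\Psi(Y)$, hence at most $c\tau$. Also $\Delta_\sigma Y\to\ddot Y$ in $L^1$ as $\sigma\to0$. It follows that

$$
\tfrac34\int_{s_1}^{s_2}|L|\,dt\le c\tau,
$$

with $c$ independent of $s_1$, $s_2$ and $\tau$. This is the difference quotient criterion for bounded variation on $\mathcal O$. $\square$

## 5. Analysis of the residual

Consider a discrete extremal for which $\rho=h+\mathsf e_\infty$ is small. Put

$$
y_i=-g(x_i),\qquad v_i=\frac{y_{i+1}-y_i}{h_i},\qquad \eta_i=\bar h_i+e_{i-1}+e_i,\qquad s_i=\bar h_i+|\lambda_i|.
$$

We shall use the elementary bounds

$$
|d_i|\le2\bar h_i,\qquad \eta_i\le2\rho,\qquad \sum_i\bar h_i\eta_i\le h+\mathsf e_1\le2\rho,\qquad \sum_i h_ie_i\le2\mathsf e_1.
$$

**Lemma 5.1.** *For $1\le i<N$, with all coefficients evaluated at $t_i$,*

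$$
w_i-w_{i-1}=\bar h_iX+(\theta-\tfrac12)d_i\tilde X-T\lambda_i+O(s_i\eta_i), \tag{14}
$$

$$
v_i-v_{i-1}=\bar h_iF+(\theta-\tfrac12)d_i\Gamma-G\lambda_i+O(s_i\eta_i). \tag{15}
$$

*Proof.* The segment from $w_{i-1}$ to $w_i$ lies within $c\eta_i$ of $w^*(t_i)$, and $|x_i-x^*(t_i)|\le c\eta_i$. The state equation gives $\xi_i-\xi_{i-1}=\theta h_if(w_i)+(1-\theta)h_{i-1}f(w_{i-1})$. Together with (5), this yields

$$
\begin{aligned}
\xi_i-\xi_{i-1}&=\big(\bar h_i+(\theta-\tfrac12)d_i\big)f+O(\bar h_i\eta_i),\\
p_i-p_{i-1}&=-\big(\bar h_i-(\theta-\tfrac12)d_i\big)b-K^{\mathsf T}\lambda_i+O(s_i\eta_i).
\end{aligned}
$$

Subtract the equations $\nabla_uH=0$ at $w_i$ and $w_{i-1}$. The derivatives averaged over the segment differ from $S$, $R$ and $B^{\mathsf T}$ by $O(\eta_i)$, so

$$
u_i-u_{i-1}=-R^{-1}\big[S(\xi_i-\xi_{i-1})+B^{\mathsf T}(p_i-p_{i-1})\big]+O(s_i\eta_i).
$$

This proves (14), and it shows that $|w_i-w_{i-1}|\le cs_i$.

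Next, $x_{i+1}=\xi_i+(1-\theta)h_if(w_i)$ and $x_i=\xi_i-\theta h_if(w_i)$. Expanding $g$ about $\xi_i$ gives, for $0\le i<N$,

$$
v_i=V(w_i)+(\theta-\tfrac12)h_i\nabla^2g(\xi_i)[f(w_i),f(w_i)]+O(h_i^2). \tag{16}
$$

Hence

$$
v_i-v_{i-1}=\nabla V\,(w_i-w_{i-1})+(\theta-\tfrac12)d_iq+O(s_i\eta_i).
$$

Now (14) and (11) give (15). $\square$

To apply Theorem 3.2, we need comparison multipliers that are exactly complementary to the values $y^*(t_i)$. Let $\beta_i$ be the piecewise linear hat function at $t_i$, so that $\int\beta_i=\bar h_i$. Define $\hat\lambda_N=\lambda^*$ and, for $1\le i<N$,

$$
\hat\lambda_{ij}=\begin{cases}\int\beta_i\mu_j^*\,dt&\text{if }y_j^*(t_i)=0,\\ 0&\text{otherwise.}\end{cases}
$$

Let $\sigma_i$ be the essential oscillation of $\mu^*$ on $(t_{i-1},t_{i+1})$. Lemma 4.1 gives $\sum_i\sigma_i\le c$. If $y_j^*(t_i)>0$, then $\mu_j^*$ vanishes near $t_i$, so $\mu_j^*\le\sigma_i$ on that whole interval. In either case,

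$$
|\hat\lambda_i-\bar h_i\mu^*(t)|\le c\bar h_i\sigma_i\quad\text{for a.e. }t\in(t_{i-1},t_{i+1}). \tag{17}
$$

Finally, set

$$
Y_i=y_i-y^*(t_i),\qquad L_i=\lambda_i-\hat\lambda_i,\qquad W_i=\frac{Y_{i+1}-Y_i}{h_i},
$$

with the conventions $W_N=0$ and $d_N=0$.

**Lemma 5.2.** *We have $|W_i|\le c(h_i+e_i)$ for $0\le i<N$. For $1\le i\le N$, we have $Y_{ij}L_{ij}\le0$ for all $j$, and*

$$
\big|W_i-W_{i-1}+G(t_i)L_i-(\theta-\tfrac12)d_i\Gamma(t_i)\big|\le c\rho|L_i|+\kappa_i, \tag{18}
$$

*where $\kappa_i\ge0$ and $\sum_i\kappa_i\le c(h+\mathsf e_1)$. Moreover,*

$$
\Big|E-\sum_{i=1}^N|L_i|\Big|\le ch. \tag{19}
$$

*Proof.* Put $\hat v_i=(y^*(t_{i+1})-y^*(t_i))/h_i$, so that $W_i=v_i-\hat v_i$. The bound on $W_i$ follows from (16) and $\hat v_i=V(w^*(t_i))+O(h_i)$.

Complementarity gives

$$
Y_{ij}L_{ij}=-y_{ij}\hat\lambda_{ij}-y_j^*(t_i)\lambda_{ij}\le0.
$$

If the last constraint is omitted, then $L_N=0$ and the inequality at $i=N$ is trivial.

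For $i<N$, relations (12) and (17) give

$$
\hat v_i-\hat v_{i-1}=\int\beta_i\ddot y^*\,dt=\bar h_iF(t_i)-G(t_i)\hat\lambda_i+O(\bar h_i^2+\bar h_i\sigma_i).
$$

Subtract this from (15) and use $s_i\le|L_i|+c\bar h_i$. We obtain (18) with $\kappa_i=c\bar h_i(\eta_i+\sigma_i)$.

For $i=N$, summing the state equation gives $|x_N-x^*(1)|\le c(h+\mathsf e_1)$. Put $\omega=h+\mathsf e_1+\rho|L_N|$. The terminal conditions in (2) and (5) then yield

$$
\xi_{N-1}-x^*(1)=O(\omega),\qquad p_{N-1}-p^*(1)=K(1)^{\mathsf T}L_N+O(\omega).
$$

Subtracting the equations $\nabla_uH=0$ as in Lemma 5.1 gives $w_{N-1}-w^*(1)=T(1)L_N+O(\omega)$. By (16) and (11),

$$
W_{N-1}=V(w_{N-1})-V(w^*(1))+O(h)=G(1)L_N+O(\omega).
$$

This is (18) with $\kappa_N=c(h+\mathsf e_1)$.

Lastly, (17) shows that $\int_{Q_i}|\mu^h-\mu^*|\,dt=|L_i|+O(\bar h_i\sigma_i)$. The two end intervals not covered by the $Q_i$ contribute $O(h)$. This proves (19). $\square$

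## 6. Proof of Theorem 2.1 and Corollary 2.2

Lemma 4.1 gives the first assertion of the theorem. Fix $\varepsilon>0$, and take a Lipschitz partition of unity subordinate to the cover of Section 4. In the proof of (6), the constant $c$ may depend on $\varepsilon$.

Let $\chi$ be a member of the partition, associated with $\mathcal O$, $J$ and $\bar G$. If $\rho$ is small, (13) implies that $L_{ij}=0$ whenever $t_i\in\mathcal O$ and $j\notin J$. Thus $\chi(t_i)L_i=0$ for all $i$ when $J=\emptyset$.

Suppose that $J\ne\emptyset$, so that $\chi(0)=0$. Define

$$
P_i=\frac{\Psi((Y_{i+1})_J)-\Psi((Y_i)_J)}{h_i}\quad(0\le i<N),\qquad P_N=0.
$$

Then $|P_i|\le C|W_i|$. At a node $t_i\in\mathcal O$, apply (9) with $Y=(Y_i)_J$, $Y^\pm=(Y_{i\pm1})_J$, $\alpha_-=1/h_{i-1}$ and $\alpha_+=1/h_i$. For $i=N$, take $\alpha_+=0$ instead. Using (18) and (13), we obtain

$$
\begin{aligned}
|L_i|&\le P_i-P_{i-1}+C\big|(W_i-W_{i-1})_J+\bar G(L_i)_J\big|\\
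&\le P_i-P_{i-1}+C|\theta-\tfrac12|\,|d_i|\,|\Gamma_J(t_i)|+(\tfrac14+c\rho)|L_i|+C\kappa_i.
\end{aligned}\tag{20}
$$

Choose $\rho_\varepsilon$ so small that $c\rho\le1/4$. Since $\chi(0)=0$ and $P_N=0$, summation by parts gives

$$
\sum_{i=1}^N\chi(t_i)(P_i-P_{i-1})=\sum_{i=0}^{N-1}\big(\chi(t_i)-\chi(t_{i+1})\big)P_i\le c\sum_{i=0}^{N-1}h_i|W_i|\le c(h+\mathsf e_1).
$$

Multiply (20) by $\chi(t_i)$, and sum over $i$ and over the partition. Because $J\subset\mathcal A_\varepsilon(t_i)$ for $t_i\in\mathcal O$, the result is

$$
\sum_{i=1}^N|L_i|\le CD_\varepsilon+c(h+\mathsf e_1). \tag{21}
$$

The constant $C$ was fixed before $\varepsilon$. Estimate (6) now follows from (19), and Theorem 2.1 is proved. $\square$

In the setting of Corollary 2.2 we have $d_i=0$, so (21) gives $\sum_i|L_i|\le ch$. In particular, $|\lambda_N-\lambda^*|\le ch$. By (17),

$$
\|\mu^h-\mu^*\|_{L^\infty(Q_i)}\le|L_i|/h+c\sigma_i.
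$$

Dividing (14) by $h$ and comparing with (10) gives, in the same way,

$$
\|\dot w^h-\dot w^*\|_{L^\infty(t_{i-1},t_i)}\le c\big(|L_i|/h+\sigma_i+\eta_i\big).
$$

Since $\sum_i\eta_i\le(h+\mathsf e_1)/h\le c$, summation proves (7).

For nonnegative numbers $a_i$ we have $\sum_i ha_i^\alpha\le h(\sum_i a_i)^\alpha$. Hence (7) gives the $L^\alpha$ bounds for $\mu^h-\mu^*$ and $\dot w^h-\dot w^*$; the end intervals contribute $O(h^{1/\alpha})$ to the first. Also $\|w^h-w^*\|_{L^1}\le c(h+\mathsf e_1)\le ch$. The embedding $W^{1,1}\subset L^\infty$ then gives $\|w^h-w^*\|_{L^\infty}\le ch$, which completes (8) and bounds $\mathsf e_\infty$.

Finally, $\mu^*$ and $\dot w^*$ have bounded variation by Lemma 4.1 and (10). By (7), the variations of the step functions $\mu^h$ and $\dot w^h$ exceed theirs by at most a constant. $\square$

## 7. Proof of Theorem 2.3

Call a closed interval $I\subset(0,1)$ of positive length *strict for $j$* if $\mu_j^*\ge\gamma$ almost everywhere on $I$ for some $\gamma>0$. We first prove a lower bound for $E$ on such an interval.

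**Lemma 7.1.** *If $I$ is strict for $j$, then there is a constant $c_I$ such that, for small $h+\mathsf e_\infty$,*

$$
|1-2\theta|\sum_{t_i\in I}|d_i|\,|\Gamma_j(t_i)|\le c_I(E+h+\mathsf e_\infty).
$$

*Proof.* Let $i_0,\dots,i_1$ be the indices with $[t_{i-1},t_{i+1}]\subset I$. At most two other nodes lie in $I$, and they contribute $O(h)$. Since $y_j^*=0$ on $I$, we have $Y_{ij}=y_{ij}\ge0$ at all nodes in $I$.

Let $i_0\le i\le i_1$. If $y_{ij}=0$, then $(W_i-W_{i-1})_j\ge0$. If $y_{ij}>0$, then $\lambda_{ij}=0$, while $\hat\lambda_{ij}\ge\gamma\bar h_i$. In this case $|d_i|\le2|L_i|/\gamma$, and (18) gives

$$
|W_i-W_{i-1}|\le c_I|L_i|+\kappa_i.
$$

Thus in both cases the negative part of $(W_i-W_{i-1})_j$ is at most $c_I|L_i|+\kappa_i$. Since the increments telescope,

$$
\sum_{i=i_0}^{i_1}|(W_i-W_{i-1})_j|\le|W_{i_1}|+|W_{i_0-1}|+2\sum_{i=i_0}^{i_1}(c_I|L_i|+\kappa_i).
$$

By Lemma 5.2, the right side is at most $c_I(E+h+\mathsf e_\infty)$. Use the $j$-th component of (18) to bound $|\theta-\frac12|\,|d_i|\,|\Gamma_j(t_i)|$, and sum over $i$. $\square$

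Let $\mathcal C_j=\{t:y_j^*(t)=0\}$, and let $\mathcal U_j\subset\mathcal C_j$ be the union of the interiors of the intervals that are strict for $j$. By Lemma 4.1, $\mu_j^*$ has a representative that is continuous outside a countable set. Every continuity point in $(0,1)$ at which it is positive belongs to $\mathcal U_j$. The hypothesis of the theorem therefore implies that $\mathcal C_j\setminus\mathcal U_j$ has measure zero.

The cells $Q_i$ are disjoint, have length at least $|d_i|/2$, and lie within $h$ of $t_i$. Consequently, for every closed set $Z\subset[0,1]$,

$$
\limsup_{h\to0}\sum_{t_i\in Z}|d_i|\le2\operatorname{meas}Z. \tag{22}
$$

Suppose that $E\to0$, and let $\delta>0$. For each $j$, choose finitely many strict intervals whose interiors cover $\mathcal C_j$ except for a closed set of measure at most $\delta$. Lemma 7.1 on these intervals and (22) on the remaining set give $\limsup D_0\le c\delta$, with $c$ independent of $\delta$. Hence $D_0\to0$.

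Conversely, suppose that $D_0\to0$. The sets $Z_{j,\varepsilon}=\{y_j^*\le\varepsilon\}\setminus\mathcal U_j$ are closed, and they decrease to the null set $\mathcal C_j\setminus\mathcal U_j$ as $\varepsilon\downarrow0$. Every node with $j\in\mathcal A_\varepsilon(t_i)\setminus\mathcal A_0(t_i)$ lies in $Z_{j,\varepsilon}$. By (6) and (22),

$$
\limsup E\le C\limsup D_\varepsilon\le 2C\|\Gamma\|_{L^\infty}\sum_j\operatorname{meas}Z_{j,\varepsilon}.
$$

Letting $\varepsilon\downarrow0$ shows that $E\to0$. $\square$

## 8. An example

Consider

$$
\text{minimize }\int_0^1\big(\tfrac12u^2+2tu+3x\big)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=\tfrac18,\quad x\ge0.
$$

This has the form (1) when $t$ is taken as a second state. Its solution is

$$
x^*(t)=\tfrac12\big(\tfrac12-t\big)_+^2,\qquad \mu^*=\mathbf 1_{(1/2,1)},\qquad \lambda^*=2.
$$

The hypotheses of Theorem 2.3 hold, with $G=1$ and $\Gamma=-5$.

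For $\theta=0$, problem (4) is a strictly convex quadratic program in the controls. Eliminating the adjoint from (5) leaves feasibility, complementarity, and the equations

$$
u_i-u_{i-1}=3h_i-2h_{i-1}-\lambda_i\quad(1\le i<N),\qquad \lambda_N=u_{N-1}+2t_{N-1}. \tag{23}
$$

*Uniform mesh.* For even $N$, the solution of (23) is $x_i=x^*(t_i)$. The interior multipliers are $0$, $h/2$ and $h$ according as $t_i<\frac12$, $t_i=\frac12$ and $t_i>\frac12$, and $\lambda_N=2-2h$. The hypotheses of Corollary 2.2 hold. On the cell centered at $\frac12$ we have $|\mu^h-\mu^*|=\frac12$, and on $(\frac12-h,\frac12)$ we have $|\dot u^h-\dot u^*|=\frac12$. Hence every exponent in (8) is sharp, and neither $\mu^h$ nor $\dot u^h$ converges in $L^\infty$.

*Alternating mesh.* Let $N$ be divisible by $4$, and put $\tau=2/(3N)$. Take $h_i=2\tau$ for even $i$ and $h_i=\tau$ for odd $i$. Then $3h_i-2h_{i-1}$ equals $4\tau$ at even nodes and $-\tau$ at odd nodes.

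Let $\ell$ be the piecewise linear interpolant of $x^*$ at the even nodes. Substitution in (23) shows that the solution is

$$
x_i=\ell(t_i)\quad(i\text{ even}),\qquad x_i=\ell(t_i)+\tfrac23\tau^2\quad(i\text{ odd}).
$$

At odd nodes, $\lambda_i=0$. At even interior nodes, $\lambda_i$ is $0$, $3\tau/2$ or $3\tau$ according as $t_i<\frac12$, $t_i=\frac12$ or $t_i>\frac12$. The last multiplier is $\lambda_N=2-8\tau/3$.

The state, control and adjoint converge uniformly with order $h$. Nevertheless, $\mu^h$ alternates between $0$ and $2$ along the boundary arc, and $\|\mu^h-\mu^*\|_{L^1}\to\frac12$. The discrete constraint is inactive at every second node of an arc on which $\mu^*=1$, so no rescaling of the individual multipliers can restore convergence.
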